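# Symmetric Losses for Policy Improvement with Noisy Preferences: Exact Conditions, Stationary Points, and Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained on noisy preferences should be better than the reference policy it started from. Nishimori et al. (2025) argued that classification-calibrated symmetric losses guarantee this, given infinite data, comparisons of every pair, instance-independent noise, and a globally optimal solution.

We show that calibration is insufficient, and we characterize the convex or monotone losses, bounded below, for which their conclusion holds. We then prove a stronger guarantee. Once a forward KL term is added to a monotone symmetric loss, *every stationary point* strictly improves on the reference policy, under instance-dependent noise and with no coverage assumption. Both the symmetry of the loss and the form of the divergence are necessary.

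With coverage and a small KL weight, every approximate stationary point of the sigmoid objective ranks the actions correctly, so gradient descent finds the ranking in polynomially many steps. Finally, under the Bradley–Terry model with random flips, we determine the sample complexity of strict improvement up to constants. It does not depend on the number of actions.

## 1 Introduction

Reinforcement learning from human feedback (RLHF) [15] and direct preference optimization (DPO) [16] both fit a reward, explicit or implicit, to pairwise comparisons. The fit can use any margin loss from binary classification [17]. Since annotators make mistakes, it matters which losses still produce a good policy from corrupted labels.

Nishimori et al. [14] proposed Symmetric Preference Optimization (SymPO), which uses losses with $\ell(z)+\ell(-z)$ constant. Their Theorem 2 states that minimizing a classification-calibrated loss gives a reward that orders the actions correctly. Their Corollary 1 deduces that SymPO improves on the reference policy despite label noise. They leave finite samples and instance-dependent noise open. Their guarantee also requires every pair to be compared, and it concerns global minimizers of an objective that is typically non-convex.

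We first determine when their conclusion is true. Calibration concerns a classifier that can choose a separate score for every input. A reward model cannot do this, because reward differences must sum to zero around cycles. We prove that there are only two ways to overcome this constraint. Either a fixed multiple of the true reward is optimal on every pair, or an infinite margin is. If the noise rate is unknown, only the second way remains.

We then identify a stronger property of symmetric losses. On every pair, the gradient of a monotone symmetric loss favors the better action, whatever the current rewards are. With a forward Kullback–Leibler (KL) term in the objective, stationarity equates these gradients with transfers of probability. All probability therefore moves from worse actions to better ones. This argument needs neither a correct ranking nor a global minimizer.

**Related Work.** Convex pairwise losses are known to be inconsistent for ranking under general preferences [5, 8], and Xing [20] gives such an example for Bradley–Terry reward fitting. For the sigmoid loss, Lanctot et al. [10] and An et al. [1] prove ranking guarantees for global minimizers. The former note that gradient descent lacks a guarantee. We take the forward KL term from Liu et al. [12], who combine it with the logistic loss under a correctly specified Bradley–Terry model. App. A gives further comparisons.

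**Contributions.**

1. We give a necessary and sufficient condition for rank preservation and policy improvement, which corrects Theorem 2 of [14] (Theorem 1 and Corollary 1).
2. We prove policy improvement at every stationary point, without coverage and under instance-dependent noise. We also prove converses for the loss and the divergence (Theorems 2 and 3).
3. We extend rank preservation from global minimizers to all approximate stationary points (Theorem 4).
4. We give finite-sample guarantees and a matching lower bound (Theorems 5 and 6).

## 2 Preliminaries

Sec. 2.1 fixes the relation between rewards and policies. Sec. 2.2 writes the reward modeling risk as a sum of classification risks.

### 2.1 Rewards and Policies

As in [14], we omit prompts and work with a finite action set $\mathcal A$ of size $K$. The true reward $u:\mathcal A\to\mathbb R$ is non-constant, and the reference policy $\mu$ has full support. We write $V(\pi)=\mathbb E_{a\sim\pi}[u(a)]$ and $\mu_0=\min_a\mu(a)$.

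For a temperature $\beta>0$, a reward $r$ induces the policy
$$\pi_r(a)\propto\mu(a)e^{r(a)/\beta}.$$
This is the solution of KL-regularized RLHF with reward $r$. Conversely, every full-support policy $\pi$ is induced by its implicit reward $\beta\log(\pi/\mu)$ [16]. Our results therefore apply to both RLHF and offline preference optimization.

### 2.2 Reward Modeling Risk and Classification Calibration

An observation consists of two distinct actions and a reported winner. Let $q(a,b)$ be the probability that the pair is $\{a,b\}$ and $a$ is reported to win. The *weight* and the *net preference* of the pair are
$$w(a,b)=q(a,b)+q(b,a),\qquad f(a,b)=q(a,b)-q(b,a).$$
When $w(a,b)>0$, its *bias* is $\gamma(a,b)=f(a,b)/w(a,b)$.

All losses $\ell:\mathbb R\to\mathbb R$ are continuous and piecewise $C^1$, with finitely many kinks and finite one-sided derivatives. The risk is
$$R(r)=\sum_{a\ne b}q(a,b)\,\ell(r(a)-r(b))=\sum_{\{a,b\}}w(a,b)\,C_{\gamma(a,b)}(r(a)-r(b)),$$
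where
$$C_\gamma(z)=\tfrac{1+\gamma}{2}\ell(z)+\tfrac{1-\gamma}{2}\ell(-z).$$
A sequence $(r_k)$ is *minimizing* if $R(r_k)\to\inf R$.

A loss is *calibrated* if $\inf_{z\le0}C_\gamma(z)>\inf_zC_\gamma(z)$ for all $\gamma\in(0,1]$ [2]. We call it *standard* if it is calibrated, bounded below, and either convex or non-increasing. For a standard loss and $0\le\gamma<1$, the function $C_\gamma$ extends continuously to a map $[-\infty,\infty]\to(-\infty,\infty]$. Its minimizers are taken in this extended line.

## 3 Instance-Dependent Noise and Anchored Symmetric Loss

We describe the noise model in Sec. 3.1 and the objective in Sec. 3.2.

### 3.1 Instance-Dependent Noise on Preference Label

An ordered pair $(a,b)$ is shown with probability $p(a,b)$. Its clean label is $+1$ with probability $\eta(a,b)=1-\eta(b,a)$. Positive and negative labels are flipped at rates $\varepsilon_{\rm p}$ and $\varepsilon_{\rm n}$. These rates may depend arbitrarily on $\{a,b\}$, subject to $\varepsilon_{\rm p}+\varepsilon_{\rm n}<1$.

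**Lemma 1 (Noise preserves the sign of the net preference).** Suppose that $\eta(a,b)>1/2$ if and only if $u(a)>u(b)$. Suppose also that each pair has either $\varepsilon_{\rm p}=\varepsilon_{\rm n}$ or $p(a,b)=p(b,a)$. Then $f(a,b)>0$ if and only if $w(a,b)>0$ and $u(a)>u(b)$.

Asymmetric noise is thus covered when the order of presentation is randomized before annotation. This condition is absent from [14], but it cannot simply be dropped. Suppose two actions are always shown in the same order. The parameters $(\eta,\varepsilon_{\rm p},\varepsilon_{\rm n})=(\frac23,\frac14,0)$ and $(\frac13,0,\frac14)$ both produce fair coin flips, although the true rankings are opposite.

Our negative results use a narrower model. A *link* is a continuous, strictly increasing map $g:[0,\infty)\to[0,1)$ with $g(0)=0$. A *$g$-instance* has positive weight on every pair and satisfies $\gamma(a,b)=g(u(a)-u(b))$ whenever $u(a)\ge u(b)$. The Bradley–Terry (BT) model with a uniform flip rate $\varepsilon\in[0,\frac12)$ has link
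$$g_\varepsilon(t)=(1-2\varepsilon)\tanh(t/2).$$

### 3.2 Anchoring the Symmetric Loss

A loss is *monotone symmetric* if it is non-increasing and $\ell(z)+\ell(-z)$ is constant. The sigmoid, ramp, and unhinged losses in Table 1 are examples. We study the objective
$$L(r)=R(r)+\lambda\beta\,\mathrm{KL}(\mu,\pi_r),\qquad\lambda>0,\tag{1}$$
where $\mathrm{KL}(\mu,\pi)=\sum_a\mu(a)\log\frac{\mu(a)}{\pi(a)}$. We call the second term the *anchor*. Up to constants, it is the supervised fine-tuning loss on outputs of the reference policy [12]. Since $\beta\,\mathrm{KL}(\mu,\pi_r)=\beta\log\mathbb E_\mu e^{r/\beta}-\mathbb E_\mu r$, we have
$$\nabla_r\,\beta\,\mathrm{KL}(\mu,\pi_r)=\pi_r-\mu.\tag{2}$$

Rewards range over a linear subspace $\mathcal F\subseteq\mathbb R^{\mathcal A}$, which corresponds to a log-linear policy class. The *tabular* class is $\mathcal F=\mathbb R^{\mathcal A}$.

A point $r\in\mathcal F$ is *stationary* if the one-sided directional derivative satisfies $L'(r;h)\ge0$ for all $h\in\mathcal F$. This includes all local minimizers and, for smooth losses, all saddle points. If $\ell$ is bounded below, a global minimizer exists, because the anchor is coercive modulo constants.

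## 4 Theoretical Analysis

Sec. 4.1 treats the objective without an anchor. Secs. 4.2 and 4.3 study stationary points of (1), and Sec. 4.4 turns to finite samples. Complete proofs are in App. B. We use the two criteria of [14].

**Definition 1 (Policy improvement and rank preservation).** A policy $\pi$ *improves* on $\mu$ if $V(\pi)>V(\mu)$. A reward $r$ is *rank-preserving* if $u(a)>u(b)$ implies $r(a)>r(b)$.

**Assumptions.** Each result states which of the following it uses.

**Assumption 1 (No systematic reversal).** The function $f$ is not identically zero, and $f(a,b)>0$ implies $u(a)>u(b)$.

**Assumption 2 (Coverage).** If $u(a)>u(b)$, then $f(a,b)>0$.

In the setting of Lemma 1, Assumption 1 holds as soon as one pair with unequal rewards has positive weight. Assumption 2 requires this of all such pairs.

### 4.1 Loss Functions that Induce a Rank-Preserving Reward

In this subsection, the risk is minimized over the tabular class.

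**Theorem 1 (Exact condition for rank preservation).** Let $\ell$ be standard, let $g$ be a link, and let $\beta>0$. The following are equivalent.

1. On every $g$-instance, every minimizing sequence is eventually rank-preserving.
2. On every $g$-instance and for every $\mu$, the policies of every minimizing sequence eventually improve on $\mu$.
3. There is $c\in(0,\infty]$ such that $ct$ minimizes $C_{g(t)}$ for every $t>0$.

If these conditions fail, there are a $g$-instance and a reference policy for which every minimizing sequence eventually has $V(\pi_{r_k})<V(\mu)$.

For finite $c$, condition 3 says that the loss is matched to the link. No calibrated loss is matched in this way to two noise rates, which gives the next result.

**Corollary 1 (Exact condition under unknown noise).** For a standard loss, the following are equivalent.

- (a) The conditions of Theorem 1 hold for $g_\varepsilon$ at two distinct flip rates.
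- (b) The loss is bounded, and $\ell(z)+\ell(-z)\ge\ell(\infty)+\ell(-\infty)$ for all $z$.
- (c) Whenever Assumptions 1 and 2 hold, every minimizing sequence is eventually rank-preserving.

Under (b) and these two assumptions, every reward satisfies
$$R(r)-\inf R\ \ge\ \frac{\ell(-\infty)-\ell(\infty)}2\sum_{u(a)>u(b)}f(a,b)\,\mathbf 1\{r(a)\le r(b)\}.\tag{3}$$

**Remark 1 (Calibration is insufficient).** The hinge and squared losses are calibrated, but they violate condition 3 even for noiseless BT labels. Theorem 2 of [14] therefore fails as stated. Its proof identifies the infimum over reward differences with the infimum over all functions of a pair.

For a concrete example, take the hinge loss and $u(i)=i$ on $\{0,1,2,3\}$. Put nearly all weight on $\{0,1\}$, $\{1,2\}$, and $\{0,3\}$. Up to a constant, the learned reward is close to $(0,1,2,1)$, so it does not rank the best action first.

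**Table 1.** Whether policy improvement is guaranteed on all instances. The last column follows from Theorems 2 and 3.

| Loss | $\ell(z)$ | Minimizers of $C_\gamma$, $0<\gamma<1$ | No anchor, clean BT | No anchor, noisy BT | Anchor, Assumption 1 only |
|---|---|---|---|---|---|
| Logistic | $\log(1+e^{-z})$ | $\log\frac{1+\gamma}{1-\gamma}$ | Yes | No | No |
| Exponential | $e^{-z}$ | $\frac12\log\frac{1+\gamma}{1-\gamma}$ | Yes | No | No |
| Hinge | $\max(0,1-z)$ | $1$ | No | No | No |
| Squared | $(1-z)^2$ | $\gamma$ | No | No | No |
| **Sigmoid** | $(1+e^z)^{-1}$ | $\infty$ | Yes | Yes | Yes |
| **Ramp** | $\max(0,\min(1,\frac{1-z}2))$ | $[1,\infty]$ | Yes | Yes | Yes |
| **Unhinged** | $1-z$ | unbounded below | n/a | n/a | Yes, if a stationary point exists |

### 4.2 Policy Improvement at Every Stationary Point

Without coverage, even the sigmoid loss can harm the policy. Let $u=(3,2,1)$, and compare only the last two actions. The sequence $r_k=(0,k,-k)$ is minimizing, but its policies concentrate on the second action. They are eventually worse than any reference with $V(\mu)>2$. The anchor removes this failure.

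**Theorem 2 (Robust policy improvement without coverage).** Let $\ell$ be monotone symmetric with $\ell'(0)<0$. Suppose that Assumption 1 holds and $u\in\mathcal F$. For all $\beta,\lambda>0$, every stationary point $r$ of (1) satisfies
$$V(\pi_r)>V(\mu).$$
In the tabular class, $\pi_r$ also stochastically dominates the reference policy:
$$\pi_r(u\ge t)\ge\mu(u\ge t)\qquad\text{for all }t\in\mathbb R.$$

The next theorem shows that neither ingredient of the objective can be replaced.

**Theorem 3 (Necessity of symmetry and of the forward KL).** Consider the tabular class and any $\beta>0$.

- (a) Let $\ell$ be calibrated and bounded below, but not monotone symmetric. For every $\lambda>0$, there are a flip rate $\varepsilon$, a $g_\varepsilon$-instance, and a reference policy such that every *global* minimizer of (1) has $V(\pi_r)<V(\mu)$.
- (b) Let $\ell$ be the sigmoid loss. Replace $\mathrm{KL}(\mu,\pi)$ in (1) by $D_\phi(\pi)=\sum_a\mu(a)\phi(\pi(a)/\mu(a))$, where $\phi$ is strictly convex and $C^1$ on $(0,\infty)$, with $\phi(1)=0$. Unless $D_\phi$ is a multiple of $\mathrm{KL}(\mu,\pi)$, there are $\lambda>0$ and a three-action problem satisfying Assumption 1 that have a stationary point with $V(\pi_r)<V(\mu)$.

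Thus, among calibrated losses that are bounded below and have $\ell'(0)<0$, objective (1) guarantees improvement **if and only if** the loss is monotone symmetric.

**Proof Sketch on Theorems 2 and 3.** For a monotone symmetric loss, adding an increasing function of $u$ to $r$ cannot increase the risk. At a stationary point, this direction therefore cannot decrease the anchor. By (2), this is a statement of policy improvement.

For any other loss, some $C_\gamma$ increases on an interval. We use a chain of comparisons to force one margin into that interval. The corresponding pair then transfers probability in the wrong direction, across an arbitrarily large reward gap.

### 4.3 Rank Preservation at Every Stationary Point

With coverage, a small anchor also recovers the full ranking, and no global optimization is needed.

**Theorem 4 (No misranked stationary points).** Use the sigmoid loss and the tabular class. Suppose that $f(a,b)\ge f_0>0$ whenever $u(a)>u(b)$, and let
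$$0<\lambda<\min\Big\{\frac{\mu_0f_0^2}{64},\ \frac{f_0}4\Big(\frac{\mu_0}2\Big)^\beta\Big\}.$$
Then every $r$ with $\|\nabla L(r)\|_1\le\lambda\mu_0/4$ satisfies
$$u(a)>u(b)\ \Longrightarrow\ r(a)-r(b)\ge\log\frac{f_0}{4\lambda}>0.$$
Its policy puts mass at most $\mu_0^{-1}(4\lambda/f_0)^{1/\beta}$ on suboptimal actions.

With $H=1+\lambda/\beta$, gradient descent from $r=0$ with step size $1/H$ reaches such a point within $\lceil16KH/(\lambda\mu_0)^2\rceil$ iterations.

### 4.4 Finite-Sample Policy Improvement

Let $(a_i,b_i)_{i=1}^n$ be independent winner–loser pairs drawn from $q$. Let $\hat f$ and $\hat L$ be the empirical versions of $f$ and $L$. The preceding results transfer once the empirical majorities are correct.

**Proposition 1 (Transfer to the empirical objective).** Suppose that
$$n\ge10\log(K^2/\delta)\max_{f(a,b)>0}\frac{w(a,b)}{f(a,b)^2}.$$
With probability at least $1-\delta$, Theorem 4 holds for $\hat L$, with $f_0/2$ in place of $f_0$ in the condition on $\lambda$ and in the conclusions. If every pair of positive weight has $f\neq0$, Theorem 2 holds for $\hat L$ on the same event.

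Improvement is possible long before the individual majorities are reliable. Define
$$Z_i=u(a_i)-u(b_i),\qquad m=\mathbb EZ_1,\qquad v=\mathbb EZ_1^2.$$
Call $r$ *$\kappa$-balanced at level* $\psi_0>0$ if $\ell$ is differentiable at each training margin and
$$-\ell'(r(a_i)-r(b_i))\in[\psi_0,\kappa\psi_0]\qquad\text{for all }i.$$

**Theorem 5 (Dimension-free policy improvement).** Suppose that $m>0$ and $|Z_1|\le B$, and put $\kappa=1+m/\mathbb E|Z_1|$. With probability at least
$$1-\exp\Big(-\frac{nm^2}{128v+6Bm}\Big),$$
the following holds simultaneously for all $\ell$, $\beta$, $\lambda$, and $\mathcal F\ni u$. Every stationary point of $\hat L$ that is $\kappa$-balanced at level $\psi_0$ satisfies
$$V(\pi_r)-V(\mu)\ge\frac{\psi_0m}{4\lambda}.$$

The condition $m>0$ is weaker than Assumption 1, since annotators need only be right on average. Balance can be enforced through $\lambda$ and $\beta$.

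**Lemma 2 (Enforcing balance).** Let $n_a$ count the observations containing $a$, and put $\hat\lambda=\max_a n_a/(n\mu(a))$. In the tabular class with $\lambda\ge\hat\lambda$, every stationary point of $\hat L$ is:

- $1$-balanced at level $1/2$ for the ramp loss, if $\beta\le0.9$;
- $\cosh^2(\frac\beta2\log3)$-balanced for the sigmoid loss.

At $\beta=0.1$, the value used in [14], the sigmoid factor is below $1.004$. We define the *anchored ramp estimator* as the policy of any tabular stationary point of $\hat L$ with the ramp loss, $\beta\le0.9$, and $\lambda=\hat\lambda$. It uses no knowledge of the noise.

**Theorem 6 (Optimal sample complexity).** Consider the BT model with flip rate $\varepsilon$. Fix any pair weights, any $\mu$, and any $u:\mathcal A\to[0,1]$ with $v>0$.

- (a) The anchored ramp estimator fails to improve on $\mu$ with probability at most $\exp(-n(1-2\varepsilon)^2v/620)$.
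- (b) Every learner, under at least one of the true rewards $u$ and $-u$, fails with probability at least $\frac14\exp(-n(1-2\varepsilon)^2v)$. This holds even if it knows $\varepsilon$, the weights, and the set $\{u,-u\}$.
- (c) If $\varepsilon=0$, the anchored ramp estimator minimizes the sum of these two failure probabilities over all learners, up to the additive term $\Pr(\sum_iZ_i=0)$.

For $\delta\le1/8$, the sample size needed to improve with probability $1-\delta$ under both $u$ and $-u$ is therefore
$$\Theta\Big(\frac{\log(1/\delta)}{(1-2\varepsilon)^2\,v}\Big).$$
The constants are universal, and one estimator attains this rate for all $u$.

## 5 Concluding Remarks

We determined which standard losses give rank-preserving rewards. We then showed that monotone symmetric losses with a forward KL anchor improve the policy at every stationary point, without coverage, and that this property characterizes them. The results also address the two directions left open in [14], instance-dependent noise and finite samples.

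**Limitations and Future Work.** Theorems 2–6 concern the anchored objective, with the anchor evaluated exactly. Theorems 2 and 5 require a linear class containing the true reward, and Theorem 4 is tabular. In Theorem 5, the probability of improvement is dimension-free, but the guaranteed gain scales as $1/\lambda$, and $\hat\lambda$ is large when data are sparse. The best achievable gain in that regime remains open. We report no experiments.

## A Related Work

### A.1 Consistency of Pairwise Losses

The negative results in [5, 8] concern convex surrogates and broad families of preference distributions. Theorem 1 is an equivalence for each fixed link. It includes non-convex losses and converts a ranking failure into a decrease in policy value. Mohri and Zhong [13] study a different obstruction, caused by small margins in restricted hypothesis classes.

Lanctot et al. [10] use symmetry to show that the sigmoid risk decreases in the score of a Condorcet winner. The first step in our proof of Theorem 2 extends that observation to all order-preserving directions. An et al. [1] relate global minimizers of a soft Kemeny loss to Kemeny rankings. Theorem 4 covers all approximate stationary points of the anchored objective.

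### A.2 Learning with Noisy Labels and Preferences

The robustness of symmetric losses in classification is developed in [6, 9, 19]. Condition (b) of Corollary 1 is a binary analogue of the asymmetric-loss condition of Zhou et al. [21]. Our contribution there is its necessity for reward modeling. For preferences, rDPO [7] corrects the loss using the flip rate, and ROPO [11] uses a sigmoid-based loss.

### A.3 Regularization and Policy Improvement

Liu et al. [12] bound the suboptimality of the anchored logistic objective in terms of coverage and the complexity of the reward class. Theorem 3(a) shows that, with flipped labels, this objective can harm the policy even with infinite data and full coverage. Bastani et al. [3] treat finding an improving policy as a statistical problem separate from finding an optimal one. Theorem 6 addresses that problem for pairwise preferences.

## B Proofs

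### B.1 Noise on Preference Labels

**Proof of Lemma 1.** The noisy label satisfies
$$\mathbb E[\tilde y\mid a,b]=(1-\varepsilon_{\rm p}-\varepsilon_{\rm n})(2\eta(a,b)-1)+\varepsilon_{\rm n}-\varepsilon_{\rm p}.$$
Also, $f(a,b)=p(a,b)\mathbb E[\tilde y\mid a,b]-p(b,a)\mathbb E[\tilde y\mid b,a]$. Hence
$$f(a,b)=w(a,b)(1-\varepsilon_{\rm p}-\varepsilon_{\rm n})(2\eta(a,b)-1)+(p(a,b)-p(b,a))(\varepsilon_{\rm n}-\varepsilon_{\rm p}).$$
The last term vanishes by hypothesis. ∎

### B.2 Rank Preservation without an Anchor

Put $D(z)=(\ell(-z)-\ell(z))/2$, so that $C_\gamma=C_0-\gamma D$. If $\infty$ minimizes some $C_\gamma$ with $\gamma<1$, then $\ell$ is bounded, and $C_0(\infty)$ and $D(\infty)$ are finite. This cannot happen for a calibrated convex loss, since a bounded convex function on $\mathbb R$ is constant.

Suppose that $z$ minimizes $C_\gamma$ and $z'$ minimizes $C_{\gamma'}$. Adding the two optimality inequalities gives
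$$\gamma<\gamma'\ \Longrightarrow\ D(z)\le D(z').\tag{4}$$

**Proof of Theorem 1.**

*Step 1: Condition 3 implies condition 1.* Let $t\downarrow0$ in $C_{g(t)}(ct)\le C_{g(t)}(z)$. This shows that $C_0$ is minimized at $0$ if $c<\infty$, and at $\pm\infty$ if $c=\infty$.

If $c<\infty$, the reward $cu$ minimizes every pair's conditional risk, including those of tied pairs. If $c=\infty$, take an injective rank-preserving reward $u'$. The rewards $ku'$ approach all pairwise infima simultaneously as $k\to\infty$.

In both cases, $\inf R$ is the weighted sum of the pairwise infima. Every minimizing sequence therefore approaches the infimum on each pair. By calibration, its margin is eventually positive whenever $u(a)>u(b)$.

*Step 2: Condition 1 implies condition 2.* This is the covariance argument of [14]. For rank-preserving $r$,
$$V(\pi_r)-V(\mu)=\frac12\sum_{a,b}\mu(a)\mu(b)\,(u(a)-u(b))\Big(\frac{\pi_r(a)}{\mu(a)}-\frac{\pi_r(b)}{\mu(b)}\Big)>0.$$

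*Step 3: A criterion for condition 3.* Let $M_t$ be the set of minimizers of $C_{g(t)}$. By calibration, it is a nonempty compact subset of $(0,\infty]$. Let $\underline z(t)$ and $\overline z(t)$ be its least and greatest elements. We claim that condition 3 follows from
$$\underline z(s)/s\le\overline z(t)/t\qquad\text{for all }s,t>0.\tag{5}$$

Assume (5), and set $c=\sup_s\underline z(s)/s>0$. Then $\underline z(t)\le ct\le\overline z(t)$ for all $t$. If $c=\infty$, this gives $\infty\in M_t$. If $\ell$ is convex, then $M_t$ is an interval and contains $ct$.

It remains to treat finite $c$ and non-increasing $\ell$. Here $D$ is non-decreasing. For $s<t$, (4) gives
$$D(cs)\le D(\overline z(s))\le D(\underline z(t))\le D(ct).$$
Letting $s\uparrow t$ yields $D(\underline z(t))=D(ct)$. The function $2D$ is the sum of the non-decreasing functions $\ell(-z)$ and $-\ell(z)$. Each therefore takes the same value at $\underline z(t)$ and $ct$. Hence $ct\in M_t$, proving the claim.

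*Step 4: Two chains.* Suppose condition 3 fails. Then (5) fails for some $s,t$. Choose finite numbers $z_1<\underline z(s)$ and $z_2>\overline z(t)$ with $z_1/s>z_2/t$. Choose positive integers $j,k$ with $z_2/z_1<j/k<t/s$. Thus
$$\Delta:=kt-js>0,\qquad\zeta:=jz_1-kz_2>0.$$

Take two paths $x_0,\dots,x_j$ and $y_0,\dots,y_k$ that share only $x_0=y_0$. Set $u(x_i)=is$ and $u(y_i)=it$, and assign biases using $g$. Let $R_{\rm tree}$ be the risk with equal weights on the path edges, and let $R_{\rm all}$ have equal weights on all pairs. For $\delta\in(0,1)$, the risk $R=(1-\delta)R_{\rm tree}+\delta R_{\rm all}$ comes from a $g$-instance.

We may assume $\ell\ge0$. For any fixed $r^0$, all sufficiently late terms $r$ of a minimizing sequence satisfy
$$R_{\rm tree}(r)\le R_{\rm tree}(r^0)+\frac{\delta}{1-\delta}\big(R_{\rm all}(r^0)+1\big).$$
Margins on a tree can be chosen independently. By choosing $r^0$ and then $\delta$, we can therefore make every edge's excess conditional risk as small as we wish.

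The compact set $[-\infty,z_1]$ is disjoint from $M_s$. The compact set $[-\infty,0]\cup[z_2,\infty]$ is disjoint from $M_t$. So, for a sufficiently small fixed $\delta$, every minimizing sequence eventually satisfies
$$r(x_i)-r(x_{i-1})>z_1,\qquad 0<r(y_i)-r(y_{i-1})<z_2$$
on all edges. In particular, $x_j$ maximizes $r$, and $r(x_j)-r(y_k)>\zeta$.

*Step 5: The policy becomes worse.* Let $\mu$ put mass $(1-\alpha)/2$ on each of $x_j$ and $y_k$, and spread mass $\alpha$ over the other actions. The largest true reward is $kt$. We have $kt-V(\mu)\le\Delta/2+\alpha kt$, whereas
$$kt-V(\pi_r)\ge\Delta\,\pi_r(x_j)\ge\frac{\Delta(1-\alpha)}{(1-\alpha)(1+e^{-\zeta/\beta})+2\alpha}.$$
As $\alpha\downarrow0$, the last expression tends to a number greater than $\Delta/2$. A small fixed $\alpha$ thus gives $V(\pi_r)<V(\mu)$. This proves the final assertion and shows that condition 2 implies condition 3. ∎

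**Proof of Corollary 1.**

*(a) implies (b).* Let the rates be $\varepsilon<\varepsilon'$, with constants $c,c'$ from Theorem 1. If either constant is infinite, then $\ell$ is bounded and, by Step 1 above, $\infty$ minimizes $C_0$. This is (b).

Suppose both are finite. Put $\theta=(1-2\varepsilon')/(1-2\varepsilon)\in(0,1)$ and
$$h(t)=2\operatorname{artanh}(\theta\tanh(t/2)),$$
so that $g_\varepsilon(h(t))=g_{\varepsilon'}(t)$. For $0<s<t<s'$, (4) gives $D(c's)\le D(ch(t))\le D(c's')$. By continuity, $D(c't)=D(ch(t))$. Thus $D=D\circ\Phi$ on $[0,\infty)$, where $\Phi(z)=ch(z/c')$.

With $\tau=\tanh(t/2)$, we have $h'(t)=\theta(1-\tau^2)/(1-\theta^2\tau^2)$. This is positive and strictly decreasing. So $\Phi$ is bounded, increasing, and strictly concave. It has at most two fixed points, and every orbit converges to one of them.

The continuous function $D$ therefore takes at most two values on $[0,\infty)$, so it equals $D(0)=0$ throughout. Then $\ell$ is even, which contradicts calibration.

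*(b) implies (3) and (c).* A bounded standard loss is non-increasing and non-constant. For $\gamma\in[0,1]$,
$$C_\gamma(z)-C_\gamma(\infty)=[C_0(z)-C_0(\infty)]+\gamma[D(\infty)-D(z)]\ge\gamma D(\infty)\mathbf 1\{z\le0\}.$$
Orient each pair so that $u(a)\ge u(b)$. By Assumption 1, its bias is nonnegative, and it is zero for ties. Scaling an injective rank-preserving reward shows that $\inf R\le\sum_{\{a,b\}} w(a,b)C_{\gamma(a,b)}(\infty)$. Summing the displayed inequality gives (3). Since $D(\infty)>0$, Assumption 2 then gives (c).

*(c) implies (a).* Every $g_\varepsilon$-instance satisfies both assumptions. ∎

### B.3 Policy Improvement at Stationary Points

**Proof of Theorem 2.** Let $E=\{(a,b):f(a,b)>0\}$. Symmetry gives
$$R(r)=\text{const}+\sum_{(a,b)\in E}f(a,b)\,\ell(r(a)-r(b)).$$
Suppose that $h\in\mathcal F$ satisfies $h(a)\ge h(b)$ for all $(a,b)\in E$. Since $\ell$ is non-increasing, $R'(r;h)\le0$. Stationarity and (2) then imply
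$$\langle\pi_r-\mu,h\rangle\ge0.\tag{6}$$
In the tabular class, taking $h=\mathbf 1\{u\ge t\}$ proves stochastic dominance.

For strict improvement, note that $u(a)>u(b)$ on the finite set $E$. So (6) applies to $h=u-sr\in\mathcal F$ for some $s>0$. This gives
$$V(\pi_r)-V(\mu)\ge s\langle\pi_r-\mu,r\rangle=s\beta\big(\mathrm{KL}(\pi_r,\mu)+\mathrm{KL}(\mu,\pi_r)\big).$$
The right side is positive unless $\pi_r=\mu$. In that case $r$ is constant, and
$$L'(r;u)=\ell'(0)\sum_{(a,b)\in E}f(a,b)(u(a)-u(b))<0,$$
contradicting stationarity. ∎

**Proof of Theorem 3(a).** We regard $L$ as a function of the policy and use the following stability fact. Fix $\mathcal A$, $\mu$, $\beta$, and the anchor weight. *If all minimizers for $q$ lie in an open set, then so do all minimizers for distributions sufficiently close to $q$.*

To see this, compare with $\pi=\mu$. The anchor term at any minimizer is at most $\ell(0)-\inf\ell$. All minimizers thus lie in one compact subset of the open simplex, on which $L$ is jointly continuous in $(q,\pi)$. Limits of minimizers are therefore minimizers, which proves the fact.

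*Step 1: An interval with the wrong slope.* Suppose every $C_\gamma$ with $0<\gamma<1$ were non-increasing. Then so would be the limits $C_1=\ell$ and $C_0$. Since $C_0$ is even, it would be constant, and $\ell$ would be monotone symmetric.

Hence some $C_\gamma$ with $0<\gamma<1$ is not non-increasing. We can choose $c>0$ and a bounded open interval $I\not\ni0$ such that $\ell$ is $C^1$ near the closures of $I$ and $-I$, and
$$C_{\gamma'}'\ge c\quad\text{on }I\quad\text{for all }\gamma'\text{ close to }\gamma.$$
Fix $z_0\in I$. Put $\tau=\operatorname{sign}z_0$, $\theta=e^{-|z_0|/\beta}$, and $\varepsilon=(1-\gamma)/2$.

*Step 2: The instance.* Take a chain $G=\{x_0,\dots,x_k\}$ and one further action $b$. For $T>0$, set
$$u(x_i)=i,\qquad u(b)=k-\tau T.$$
Give each chain edge weight $(1-\omega)/k$, and give the *bridge* $\{x_k,b\}$ weight $\omega$. Their biases under $g_\varepsilon$ are $\gamma_1=\gamma\tanh(1/2)$ and $\gamma_T=\gamma\tanh(T/2)$, respectively. The learned margin of the better action on the bridge is $z=\tau(r(x_k)-r(b))$.

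Let $\mu(G)=\mu(b)=1/2$. Conditional on $G$, let the reference be $\nu(x_k)=\theta$ and $\nu(x_i)=(1-\theta)/k$ for $i<k$. For now, we use an anchor weight $\lambda'\in(0,\lambda)$.

*Step 3: Forcing $z$ into $I$.* First take $\omega=0$. By calibration and continuity, there is $d>0$, independent of $k$, with
$$\inf_{z'\le d}C_{\gamma_1}(z')>\inf C_{\gamma_1}.$$
For fixed $k$, the risk at minimizers of $L$ tends uniformly to $\inf R$ as $\lambda'\downarrow0$. The chain is a tree, so for small $\lambda'$ all chain margins exceed $d$ at every minimizer.

The risk depends only on the conditional policy on $G$. The chain rule for KL therefore gives $\pi(G)=1/2$ at every minimizer. Consequently,
$$r(x_k)-r(b)=-\beta\log\sum_{i=0}^k\nu(x_i)e^{(r(x_i)-r(x_k))/\beta}.$$
The sum lies between $\theta$ and $\theta+1/(k(e^{d/\beta}-1))$. Fix $k$ large and then $\lambda'$ small. Every minimizer now has $z\in I$.

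By stability, this remains true for some fixed $\omega>0$ when the bridge has bias $\gamma$. By stability again, it holds with bias $\gamma_T$ for all large $T$.

*Step 4: The policy becomes worse.* At a minimizer, differentiate along $\tau\mathbf 1_G$. The chain margins do not change, so (2) gives
$$\omega C_{\gamma_T}'(z)+\lambda'\tau\big(\pi(G)-\tfrac12\big)=0.$$
Hence $\tau(\pi(G)-\frac12)\le-\omega c/\lambda'$ for large $T$. Since $u=u(b)+\tau T\mathbf 1_G+\sum_i(i-k)\mathbf 1_{\{x_i\}}$, we obtain
$$V(\pi)-V(\mu)\le-T\omega c/\lambda'+k.$$
Fix $T$ large enough to make this negative.

*Step 5: Restoring $\lambda$ and coverage.* Add an uncompared action $o$ with $u(o)=0$ and reference mass $1-\lambda'/\lambda$. Multiply the other reference masses by $\lambda'/\lambda$, and use anchor weight $\lambda$.

By the chain rule, every minimizer has $\pi(o)=\mu(o)$, and its conditional policy on the other actions minimizes the previous objective. The value difference is multiplied by $\lambda'/\lambda$ and stays negative.

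Finally, give every pair a small positive weight, with biases determined by $g_\varepsilon$. Stability preserves $V(\pi)<V(\mu)$ at all minimizers. ∎

**Proof of Theorem 3(b).** Subtracting a multiple of $x-1$ from $\phi$ does not change $D_\phi$, so assume $\phi'(1)=0$. For $x\ne1$, let $J(x)=x\phi'(x)/(x-1)$.

If $J(x)=J(y)$ whenever $x>1>y>0$, then $J$ is a constant $J_0$. It follows that $\phi(x)=J_0(x-1-\log x)$ and $D_\phi=J_0\,\mathrm{KL}(\mu,\pi)$.

Otherwise, fix $x>1>y>0$ with $J(x)\ne J(y)$. For $t\in(y,x)$, define
$$m_1=y(\phi'(t)-\phi'(y))>0,\qquad m_2=x(\phi'(x)-\phi'(t))>0,$$
and $N(t)=m_1(x-1)+m_2(y-1)$. Then
$$N(1)=(x-1)(y-1)(J(x)-J(y))\ne0.$$
We can thus choose $t\ne1$ close to $1$ such that $m_3=N(t)/(1-t)>0$.

Let $\mu\propto(m_1,m_2,m_3)$ and $\pi=(x\mu_1,y\mu_2,t\mu_3)$. The choice of $m_3$ makes $\pi$ a probability vector. The choices of $m_1$ and $m_2$ give
$$\pi_1(\phi'(x)-\phi'(t))=-\pi_2(\phi'(y)-\phi'(t))=:\xi>0.$$
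In particular, $\mathbb E_\pi\phi'(\pi/\mu)=\phi'(t)$. The derivative of $\beta D_\phi(\pi_r)$ in $r(a)$ is
$$\pi_r(a)\Big(\phi'\big(\pi_r(a)/\mu(a)\big)-\mathbb E_{\pi_r}\phi'(\pi_r/\mu)\Big),$$
so its gradient at $\pi$ is $(\xi,-\xi,0)$.

Take $u=(1,0,u_3)$, and compare only the first two actions, with BT labels. The gradient of the sigmoid risk is a positive multiple of $(-1,1,0)$. Thus $\pi$ is stationary for a suitable $\lambda>0$, whatever the value of $u_3$. Since $\pi_3\ne\mu_3$, we can choose $u_3$ so that $V(\pi)<V(\mu)$. ∎

### B.4 Rank Preservation at Stationary Points

**Proof of Theorem 4.** Write $\pi=\pi_r$ and $\psi(z)=-\ell'(z)=1/(4\cosh^2(z/2))$. This function is even and satisfies $e^{-|z|}/4\le\psi(z)\le e^{-|z|}$. For $W\subseteq\mathcal A$, define
$$F(W)=\sum_{a\in W,\ b\notin W}f(a,b)\,\psi(r(a)-r(b)).$$
Summing the coordinates of $\nabla L$ over $W$ and using (2) gives
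$$\big|\lambda(\pi(W)-\mu(W))-F(W)\big|\le\lambda\mu_0/4.\tag{7}$$
Put $d=\log(f_0/(4\lambda))$. The condition on $\lambda$ gives $d>0$ and $e^{-d/\beta}\le\mu_0/2$. Fix a nonempty proper subset of the form $U=\{u\ge t\}$.

*Step 1: Separation.* By (7), $F(U)\le\lambda(1-\mu_0)+\lambda\mu_0/4\le\lambda$. Every term of $F(U)$ has $f(a,b)\ge f_0$. Therefore
$$|r(a)-r(b)|\ge d\qquad\text{for all }a\in U,\ b\notin U.\tag{8}$$

*Step 2: The sign is correct.* Fix $c\notin U$, and suppose that $W=\{a\in U:r(a)\le r(c)\}$ is nonempty. By (8), every $a\in W$ satisfies
$$\frac{\pi(a)}{\mu(a)}\le e^{-d/\beta}\frac{\pi(c)}{\mu(c)}\le\frac12.$$
Hence $\pi(W)-\mu(W)\le-\mu_0/2$, and (7) gives $F(W)\le-\lambda\mu_0/4$.

On the other hand, the terms of $F(W)$ with $b\notin U$ are positive. For $a\in W$ and $b\in U\setminus W$, the value $r(c)$ lies between $r(a)$ and $r(b)$. Applying (8) twice gives $r(b)-r(a)\ge2d$. Since $\sum_{\{a,b\}}|f(a,b)|\le1$,
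$$F(W)\ge-e^{-2d}=-16\lambda^2/f_0^2.$$
The two bounds imply $\lambda\ge\mu_0f_0^2/64$, a contradiction. So $W$ is empty. As $U$ and $c$ were arbitrary, (8) gives the stated margin.

Comparing a suboptimal action $b$ with an optimal one now gives $\pi(b)/\mu(b)\le e^{-d/\beta}/\mu_0$. Multiplying by $\mu(b)$ and summing proves the bound on suboptimal mass.

*Step 3: Gradient descent.* Since $|\ell''|\le1/4$, the Hessian of $R$ has operator norm at most $1/2$. The anchor has Hessian $(\lambda/\beta)(\operatorname{diag}\pi-\pi\pi^\top)$, of norm at most $\lambda/\beta$. So $L$ is $H$-smooth, and each step decreases it by at least $\|\nabla L\|_2^2/(2H)$.

We have $L(0)=1/2$ and $L\ge0$. Among the first $T$ iterates, one therefore satisfies
$$\|\nabla L\|_1^2\le K\|\nabla L\|_2^2\le KH/T.$$
The stated value of $T$ suffices. ∎

### B.5 Finite-Sample Guarantees

We use Bernstein's inequality in the following form [4, Sec. 2.8]. For i.i.d. variables $X_i\ge-b$ with $b>0$, and for $t>0$,
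$$\Pr\Big(\frac1n\sum_iX_i\le\mathbb EX_1-t\Big)\le\exp\Big(-\frac{nt^2}{2(\mathbb EX_1^2+bt/3)}\Big).\tag{9}$$

**Proof of Proposition 1.** Fix a pair with $f>0$. Its empirical net preference is an average of variables in $\{-1,0,1\}$ with mean $f$ and second moment $w$. By (9) and $f\le w$,
$$\Pr(\hat f\le f/2)\le e^{-nf^2/(10w)}.$$
A union bound gives $\hat f>f/2$ on all such pairs with probability at least $1-\delta$.

On this event, the empirical distribution satisfies the hypothesis of Theorem 4 with $f_0/2$. That theorem assumes nothing about tied pairs. If all pairs of positive weight have $f\ne0$, then $\hat f$ and $f$ have the same signs, so Assumption 1 also transfers. ∎

**Proof of Theorem 5.** At a balanced stationary point, $\hat L$ is differentiable and its derivative along $u$ vanishes. With $\psi_i=-\ell'(r(a_i)-r(b_i))$, this reads
$$\lambda\big(V(\pi_r)-V(\mu)\big)=\frac1n\sum_i\psi_iZ_i.\tag{10}$$
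Let $X_i=Z_i^+-\kappa Z_i^-$, where $Z^+$ and $Z^-$ are the positive and negative parts. Balance gives $\psi_iZ_i\ge\psi_0X_i$. The variables $X_i$ are i.i.d. and do not depend on $r$, $\ell$, $\beta$, $\lambda$, or $\mathcal F$.

Since $m>0$, we have $\mathbb EZ_1^-\le\mathbb E|Z_1|/2$. Therefore
$$\mathbb EX_1=m-(\kappa-1)\mathbb EZ_1^-\ge m/2.$$
Since $\kappa\le2$, we also have $\mathbb EX_1^2\le4v$ and $X_1\ge-2B$. Applying (9) with $t=m/4$ shows that $\frac1n\sum_iX_i\ge m/4$ with the stated probability. Substituting in (10) completes the proof. ∎

**Proof of Lemma 2.** Both losses are $\frac12$-Lipschitz. Stationarity along $\pm\mathbf 1_{\{a\}}$ gives
$$\lambda|\pi_r(a)-\mu(a)|\le n_a/(2n).$$
Thus $\pi_r(a)/\mu(a)\in[\frac12,\frac32]$, and all margins have absolute value at most $\beta\log3$. For $\beta\le0.9$, this is less than $1$, so the ramp loss has slope $-\frac12$ at every margin. The sigmoid claim follows from $-\ell'(z)=1/(4\cosh^2(z/2))$. ∎

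**Proof of Theorem 6.** Put $\rho=1-2\varepsilon$. Let $\Delta\in[0,1]$ be the absolute reward gap of a random pair. Then $v=\mathbb E\Delta^2$ and $m=\rho\,\mathbb E[\Delta\tanh(\Delta/2)]$.

*(a)* On $[0,1]$, we have $0.46x\le\tanh(x/2)\le x/2$. Hence $0.46\rho v\le m\le v/2$. Apply Lemma 2 and Theorem 5 with $B=1$. The resulting exponent satisfies
$$\frac{nm^2}{128v+6m}\ge\frac{0.46^2}{131}\,n\rho^2v\ge\frac{n\rho^2v}{620}.$$

*(b)* Let $P$ and $Q$ be the laws of the sample under $u$ and $-u$. No policy improves on $\mu$ under both rewards. So, for any learner, including a randomized one, the sum of the two failure probabilities is at least $\sum\min(P,Q)$.

Le Cam's inequality [18, Ch. 2] states that $\sum\min(P,Q)\ge\frac12(\sum\sqrt{PQ})^2$. Here
$$\sum\sqrt{PQ}=\Big(\mathbb E\sqrt{1-\rho^2\tanh^2(\Delta/2)}\Big)^n\ge(1-\rho^2v/4)^n\ge e^{-n\rho^2v/2}.$$
One of the two failure probabilities is therefore at least $\frac14e^{-n\rho^2v}$.

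*(c)* Let $S=\sum_iZ_i$, computed using $u$. For noiseless BT labels, $P/Q=e^S$. By Lemma 2 and (10), the anchored ramp estimator changes the expected value of $u$ by exactly $S/(2\hat\lambda n)$.

It thus fails under $u$ precisely when $S\le0$, and under $-u$ precisely when $S\ge0$. The sum of its failure probabilities is
$$P(S\le0)+Q(S\ge0)=\sum\min(P,Q)+P(S=0).$$
By the proof of (b), the first term on the right is a lower bound for every learner. ∎
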